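\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\te}{\theta}
\newcommand{\ze}{\zeta}
\newcommand{\gte}{\boldsymbol{\theta}}
\newcommand{\gS}{\mathbf{S}}
\newcommand{\gs}{\mathbf{s}}
\newcommand{\ga}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\hfill$\diamond$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\bf\Large Exact order invariance of fiducial distributions\\[2pt] in exponential families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}. Fisher's step-by-step fiducial distribution for a vector parameter requires an ordering of the components. In a natural exponential family the effect of the ordering is known to vanish asymptotically. We determine when it vanishes exactly, at a single sample size and in any dimension, for continuous, lattice and mixed statistics. The only assumption is a condition on the support. The family must be a product of one-dimensional families and of blocks of five types: normal, multinomial, negative multinomial, gamma--Poisson, and multinomial with a Poisson or negative binomial total. In particular, if a family of dimension at least two does not split into independent parts, an order-invariant fiducial distribution is necessarily a Bayesian posterior.

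\bigskip
\noindent{\bf Keywords:} fiducial prior, Loewner kernel, natural exponential family, quadratic variance function, Stein kernel, step-by-step procedure.

\section{Introduction}

For a real parameter and a continuous sufficient statistic, the argument of Fisher (1930) produces one well-defined \emph{fiducial distribution} (FD). For a vector parameter, Fisher (1973, Ch.~VI) recommended applying the argument to one component at a time and multiplying the results. A main objection to the theory has been that joint FDs are not unique; see Mauldon (1955), Tukey (1957), Dempster (1963) and the review by Dawid (2020). The other classical question, whether a FD is a Bayesian posterior, has a complete answer for a real natural exponential family (NEF). It is due to Lindley (1958) in the continuous case and to Veronese and Melilli (2015) in general; for group models see Fraser (1961) and Taraldsen and Lindqvist (2020). For uniqueness, as far as we know, only examples and sufficient conditions are available.

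We use the step-by-step procedure as formalized by Veronese and Melilli (2016a). The law of the sufficient statistic $\gS=(S_1,\dots,S_d)$ is factorized into one-dimensional conditional laws, and each factor is inverted to give the FD of one parameter given the more important ones. In a NEF this can be done in each of the $d!$ orders. Veronese and Melilli (2016b, Theorem 2) show that all orders lead to the same normal limit. For finite samples, Veronese and Melilli (2016a) note that the ranking of the parameters is immaterial when each factor has a parameter of its own, but there the order of conditioning is held fixed. A related difficulty, the compatibility of full conditional FDs, arises in Bowater (2019). The question considered here is for which families the $d!$ constructions give exactly the same answer.

In Section 2 we study a real NEF. The ratio of the fiducial density to the likelihood has finite rank, as a kernel in the observation and the parameter, exactly when the mean function is rational. The results of Lindley and of Veronese and Melilli are the case of rank one. In Section 3 we classify the order-invariant families. No smoothness of the density is assumed and no asymptotics are used. Among continuous families, the only dependence compatible with order invariance is the normal one. When counts are present there are four further types, all with a simple quadratic variance function. The proofs are collected in the Appendix.

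\section{Fiducial densities and rational means: the real parameter case}

Let $X$ be nondegenerate with density $f_\te(x)=h(x)e^{\te x-M(\te)}$, for $\te$ in an open interval, and let $m=M'$. The dominating measure $dx$ is Lebesgue measure on $\R$ (\emph{continuous case}) or counting measure on $\Z$ (\emph{lattice case}). To treat both at once, put
\[
\ze=\te\quad\text{(continuous case)},\qquad \ze=e^\te\quad\text{(lattice case)},\qquad \dot\ze=d\ze/d\te .
\]
The fiducial density is
\begin{equation}\label{fd1}
\frac{\partial}{\partial\te}\Pr\nolimits_\te(X\ge x)=\tau(x,\te)f_\te(x),\qquad
\tau=\frac Uh,\qquad U(x,\te)=\int_{u\ge x}(u-m(\te))h(u)e^{\te(u-x)}\,du .
\end{equation}
The function $\tau(\cdot,\te)$ is the \emph{Stein kernel} of $f_\te$; see Stein (1986) and Cacoullos and Papathanasiou (1989). We have $U(x,\te)>0$ if $0<\Pr(X\ge x)<1$, and $U(x,\te)=0$ otherwise. In the two cases, respectively,
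\begin{equation}\label{stein}
(\partial_x+\te)U=(m-x)h,\qquad\qquad U(x,\te)-\ze\,U(x+1,\te)=(x-m)h(x).
\end{equation}
On a lattice, \eqref{fd1} is the \emph{left} FD. The \emph{right} FD is based on $\Pr_\te(X>x)$, and the change $(X,\te)\mapsto(-X,-\te)$ turns it into the left one. Our results therefore cover both.

The \emph{degree} of a rational function $P/Q$ in lowest terms is $\max(\deg P,\deg Q)$.

\begin{prop}\label{p:rank}
\emph{(a)} If the functions $U(x,\cdot)$ lie, for almost all $x$, in a linear space of dimension $N$, then $m$ is a rational function of $\ze$ of degree at most $N$.

\emph{(b)} If $m=P(\ze)/Q(\ze)$ in lowest terms has degree $r$, then $Q\,U(x,\cdot)$ is a polynomial in $\ze$ of degree less than $r$, for every $x$.
\end{prop}

The reason is that the Laplace transform of $U$ is the divided difference, or Loewner kernel, of $m$. The connection between the rank of that kernel and the degree is classical; see Antoulas and Anderson (1986). In case (b) we write $T=Q\tau$.

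\medskip
\emph{Example 1} (Degree one). If the support is an interval, the FD is a posterior exactly when $\tau$ is a function of $x$ times a function of $\te$. By Proposition \ref{p:rank} this means that $m$ has degree one. Integrating $m$ and using \eqref{stein} gives the following list.
\begin{center}
\begin{tabular}{llll}
type & law, up to sign and translation & $M(\te)$ & $\tau(x,\te)$\\ \hline
(N) & normal & quadratic & $M''$\\
(P$^+$) & Poisson & $a\te+\alpha+\beta\ze$ & $x-a$\\
(P$^-$) & minus a Poisson & $a\te+\alpha+\beta/\ze$ & $\beta/\ze$\\
(L) & binomial, negative binomial & $a\te+\nu\log(\alpha+\beta\ze)$ & $(x-a)\alpha/(\alpha+\beta\ze)$\\
(L) & gamma & $a\te+\nu\log(\alpha+\beta\ze)$ & $-(x-a)\beta/(\alpha+\beta\ze)$
\end{tabular}
\end{center}
These are the families found by Lindley (1958) and Veronese and Melilli (2015). \st

Order invariance leads to a relative form of Lindley's problem. Let $I$ be an open interval in the continuous case, or a set of at least three consecutive integers in the lattice case. Suppose that two real NEFs have positive densities and positive Stein kernels almost everywhere on $I$. We call them \emph{linked on $I$} if
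\[
\tilde\tau(x,\te)=d(x)\,e(\te)\,\tau(x,\te)
\]
for some functions $d$ and $e$, almost all $x\in I$, and all $\te$ in an open interval.

\begin{prop}\label{p:link}
Let two families, with means $m$ and $\tilde m$, be linked on $I$.

\emph{(a)} Suppose that $\tilde m\neq m$ and that the support of the first family is an interval which differs from $I$ by finitely many points. Then $m$ is rational in $\ze$.

\emph{(b)} If $m$ is rational of degree $r$, so is $\tilde m$. Moreover, the polynomials $T(x,\cdot)$ and $\tilde T(x,\cdot)$ are proportional for almost all $x\in I$.
\end{prop}

\section{Order invariance: the multidimensional parameter case}

Let $\gS=(S_1,\dots,S_d)$ have density
\[
f_{\gte}(\gs)=h(\gs)\exp\{\gte\cdot\gs-M(\gte)\},\qquad \gte\in\Theta,
\]
where $\Theta\ne\emptyset$ is the interior of the natural parameter space. The dominating measure is a product of Lebesgue and counting measures. Thus each coordinate is continuous or lattice, and $\ze_i$ is defined from $\te_i$ accordingly. For a sample of size $n$, $\gS$ is the sum of the observations.

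For $i\notin A$, the law of $S_i$ given $\gS_A=\gs_A$ is free of $\gte_A$ and is a real NEF in $\te_i$. Denote its Stein kernel by $\tau_{i|A}$, with $\tau_{i|A}=0$ if the law is degenerate. By \eqref{fd1}, the step-by-step fiducial density for the order $(i_1,\dots,i_d)$ is
\begin{equation}\label{fd}
f_{\gte}(\gs)\,J(\gs,\gte),\qquad J=\tau_{i_1}\,\tau_{i_2|i_1}\cdots\tau_{i_d|i_1,\dots,i_{d-1}} .
\end{equation}
Here $\te_{i_d}$ is the most important parameter. We say that the FD is \emph{order-invariant} if, for almost all $\gs$ with $h(\gs)>0$, the $d!$ densities \eqref{fd} coincide on $\Theta$. As in one dimension, \eqref{fd} vanishes when a lattice coordinate takes its least possible value, since the fiducial mass then escapes from $\Theta$.

We assume the following condition on the support.
\begin{itemize}
\item[(S)] There is a convex set $K\subseteq\R^d$ such that $h>0$ almost everywhere on $K$ and $h=0$ outside $K$. The set $K$ contains a product of nondegenerate intervals in which each lattice side contains six integers.
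\end{itemize}
For a continuous family the second requirement follows from the first.

\begin{thm}\label{t:main}
Under \emph{(S)}, the FD is order-invariant if and only if the coordinates of $\gS$ can be divided into mutually independent blocks, each of which has one of the following forms, up to a translation and to multiplication of continuous coordinates by nonzero constants.
\begin{enumerate}
\item[\emph{(i)}] A single coordinate, with an arbitrary real NEF.
\item[\emph{(ii)}] A normal vector with known covariance matrix.
\item[\emph{(iii)}] $(N_1,\dots,N_k)$, where $(N_0,N_1,\dots,N_k)$ is multinomial with known total.
\item[\emph{(iv)}] A negative multinomial vector with known shape.
\item[\emph{(v)}] $(G,N_1,\dots,N_k)$, where $G$ is gamma with known shape and, given $G$, the $N_j$ are independent Poisson variables with means proportional to $G$.
\item[\emph{(vi)}] $(-N,N_1,\dots,N_k)$, where $N$ is Poisson, or negative binomial with known shape, and, given $N$, the vector $(N_0,N_1,\dots,N_k)$ is multinomial with total $N$.
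\end{enumerate}
The ``if'' part does not require \emph{(S)}.
\end{thm}

The minus sign in (vi) means that the right FD is used for the total and the left FD for the cells. Up to an additive constant, the cumulant function of a block (iii)--(vi) is
\begin{equation}\label{formL}
M=\ga\cdot\gte+\nu\log R,\qquad R=c_0+\textstyle\sum_i c_i\ze_i ,
\end{equation}
except for (vi) with a Poisson total, where it is
\begin{equation}\label{formP}
M=\ga\cdot\gte+\big(c_0+\textstyle\sum_{j\ge2}c_j\ze_j\big)/\ze_1 .
\end{equation}
The proof shows that, in every order,
\begin{equation}\label{J}
J=\frac{c_*}{R}\prod_i(s_i-a_i)\quad\text{for \eqref{formL}},\qquad\qquad
J=\frac{c_0}{\ze_1}\prod_{j\ge2}(s_j-a_j)\quad\text{for \eqref{formP}}.
\end{equation}
Here $c_*=c_0$ if all coordinates are lattice, and $c_*=-c_1$ in case (v). In case (ii), $J$ is the determinant of the covariance matrix.

Call a family \emph{irreducible} if its coordinates cannot be divided into two independent groups. The next three results are immediate from Theorem \ref{t:main} and \eqref{formL}--\eqref{J}.

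\begin{cor}\label{c:cont}
An irreducible continuous NEF satisfying \emph{(S)}, with $d\ge2$, has an order-invariant FD if and only if it is normal with known covariance matrix.
\end{cor}

\begin{cor}\label{c:bayes}
Let an irreducible NEF satisfying \emph{(S)}, with $d\ge2$, have an order-invariant FD. Then, whenever it does not vanish, the fiducial density is proportional to the likelihood times a fixed prior: $d\gte$ in case \emph{(ii)}, $d\gte/R$ for \eqref{formL}, and $d\gte/\ze_1$ for \eqref{formP}. The family is an affine image of one of the simple quadratic families of Casalis (1996).
\end{cor}

\begin{cor}
Under i.i.d.\ sampling, order invariance at one sample size for which \emph{(S)} holds implies order invariance at every sample size.
\end{cor}

By Corollary \ref{c:bayes}, order-invariant FDs that are not Bayesian arise only through independent one-dimensional factors. By Corollary \ref{c:cont}, the asymptotic invariance in Veronese and Melilli (2016b) is never exact for the two-parameter normal and gamma models with $n\ge2$, or for nonsingular Wishart matrices of order at least two.

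\medskip
\emph{Example 2} (Multinomial model). Here $\te_j=\log(p_j/p_0)$ and $J=p_0N_1\cdots N_k$. If $N_1,\dots,N_k\ge1$, every order gives
\[
(p_0,p_1,\dots,p_k)\sim\text{Dirichlet}(N_0+1,N_1,\dots,N_k).
\]
The right FD does depend on the order. For $k=2$ and the order $(1,2)$ it has $J=(N_0+N_2)N_0\,p_1p_2/(1-p_1)$. Example 4 of Veronese and Melilli (2016b) uses the geometric mean of the two versions, so the order dependence found there comes entirely from the right one. \st

\emph{Example 3} (Inverse sampling of Poisson processes). Independent Poisson processes with rates $\lambda_0,\dots,\lambda_k$ are observed until the time $G$ of the $n$th event of process $0$. Let $N_j$ be the count of process $j$. This is case (v), with $\te_G=-\sum_{j\ge0}\lambda_j$, $\te_j=\log\lambda_j$ and $R=\lambda_0$. For positive counts, all $(k+1)!$ orders make the rates independent gamma variables with shapes $n,N_1,\dots,N_k$ and common rate $G$. \st

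We close with three remarks on the scope of the theorem.

\noindent i) On a lattice, some lower bound on the size of the support is needed. On $\{(0,0),(1,0),(2,0),(0,1)\}$ both densities \eqref{fd} vanish identically, whatever $h$ is. We do not claim that six is the least possible number in (S).

\noindent ii) By changing signs, the theorem covers any choice of the left or right FD for each lattice coordinate. It makes no claim about arithmetic or geometric means of the two.

\noindent iii) Outside exponential families there are other examples. For the uniform law on $(\te,\eta)$, with sample minimum $x$ and maximum $y$, both orders give their joint density times $(y-x)/(\eta-\te)$.

\section*{Appendix}

We use three classical facts.
\begin{itemize}
\item[(F1)] The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Lukacs, 1970, Ch.~7).
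\item[(F2)] A cumulant function that is a polynomial has degree at most two (Marcinkiewicz's theorem; Lukacs, 1970, Ch.~7).
\item[(F3)] The gamma function satisfies no algebraic differential equation (H\"older, 1887). The analytic functions that do satisfy one include the elementary functions, and are closed under composition and local inversion.
\end{itemize}

\noindent\emph{Proof of Proposition \ref{p:rank}.}
For a monotone $F$ with $F(X)$ and $XF(X)$ integrable, Fubini's theorem gives
\[
\mathrm{Cov}_\te(X,F(X))=\int U(x,\te)e^{\te x-M(\te)}F'(x)\,dx,
\]
where $F$ is smooth in the continuous case, and $F'(x)$ stands for $F(x)-F(x-1)$ in the lattice case. Taking $F(x)=e^{(\te_1-\te)x}$ we obtain
\begin{equation}\label{loewner}
\int U(x,\te)e^{\te_1x-M(\te_1)}\,dx=\dot\ze_1\,\frac{m(\te_1)-m(\te)}{\ze_1-\ze}.
\end{equation}

(a) For $N+1$ distinct values $\te_j$, the right sides of \eqref{loewner} are linearly dependent functions of $\te$. Hence
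\[
m(\te)\sum_j \frac{c_j}{\ze_j-\ze}=\sum_j\frac{c_j\,m(\te_j)}{\ze_j-\ze}
\]
with the $c_j$ not all zero. Clearing denominators proves the claim.

(b) The right side of \eqref{loewner}, multiplied by $Q(\ze)$, is a polynomial in $\ze$ of degree less than $r$. So every $r$th divided difference of $QU$ in $\ze$ has zero Laplace transform in $x$. It therefore vanishes for almost all $x$, and for all $x$ by continuity. \st

\noindent\emph{Proof of Proposition \ref{p:link}.}
We first show that there are functions $k_0,k_1$ of $x$ alone such that
\begin{equation}\label{rel}
\frac{x-\tilde m(\te)}{e(\te)}=k_0(x)\,(x-m(\te))+k_1(x)\,\tau(x,\te)
\end{equation}
for almost all $x\in I$, with $x+1\in I$ in the lattice case. Write $\tilde U=D(x)e(\te)U$. In the continuous case, $U$ and $\tilde U$ are positive and locally absolutely continuous on $I$, hence so is $D$. Applying $\partial_x+\te$ and using \eqref{stein} gives \eqref{rel}. In the lattice case, write \eqref{stein} for both families and eliminate $\ze\,U(x+1,\te)$.

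(a) Suppose that $k_1$ vanishes at three points. On these points $k_0(x)(x-m(\te))$ is affine in $x$ for each $\te$. Since $m$ is not constant, both $k_0(x)$ and $xk_0(x)$ are affine there, so $k_0$ is constant there. Then \eqref{rel} gives $\tilde m=m$, which is excluded. Thus, with finitely many exceptions, $U(x,\cdot)$ lies in the span of $1$, $m$, $1/e$ and $\tilde m/e$. Outside the support $U=0$, and Proposition \ref{p:rank}(a) applies.

(b) Multiply \eqref{rel} by $Q$ and take two values of $x$. By Proposition \ref{p:rank}(b), $\tilde Q=Q/e$ and $\tilde P=\tilde mQ/e$ are polynomials of degree at most $r$. So $\tilde m$ is rational of degree at most $r$, and of degree exactly $r$ by symmetry. Hence $\tilde P/\tilde Q$ is in lowest terms, and $\tilde T=\tilde Q\tilde\tau=d(x)T$. \st

\noindent\emph{Proof of Theorem \ref{t:main}: sufficiency.}
For independent blocks, $J$ is the product of the corresponding quantities for the blocks, so it is enough to consider one block. Case (i) is trivial. In case (ii), $J$ is a product of successive conditional variances, which is the determinant of the covariance matrix. We prove \eqref{J} by induction on the number of coordinates, using Example 1.

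Assume \eqref{formL}. Let $S_i$ come first, and let $R'=R-c_i\ze_i$. If $S_i$ is lattice, then $\tau_i=(s_i-a_i)R'/R$. The conditional Laplace transform of the other coordinates is proportional to
\[
\exp\big\{\textstyle\sum_{j\ne i}a_j\te_j\big\}\,|R'|^{\nu-s_i+a_i},
\]
which is again of the form \eqref{formL}. If the exponent is zero, then $s_j=a_j$ for $j\ne i$ and both sides of \eqref{J} vanish. Otherwise the induction hypothesis applies and $R'$ cancels. If $S_i$ is continuous, then $\tau_i=-c_i(s_i-a_i)/R$. The other coordinates are conditionally independent translated Poisson variables, with kernels $s_j-a_j$.

Assume \eqref{formP}. If some $S_j$ with $j\ge2$ comes first, then $\tau_j=s_j-a_j$, and the conditional law has the form \eqref{formP} without the term $c_j\ze_j$. If $S_1$ comes first, then $\tau_1=R'/\ze_1$ with $R'=c_0+\sum_{j\geq2} c_j\ze_j$. The conditional law is then multinomial and contributes $c_0\prod_{j\ge2}(s_j-a_j)/R'$. \st

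\noindent\emph{Proof of Theorem \ref{t:main}: necessity.}
Step 1 shows that the mean functions attached to a dependent pair of coordinates are rational. Steps 2 and 3 find the possible marginal laws, Step 4 the joint law of the pair, and Step 5 the whole family. Conditioning values of continuous coordinates are always taken outside a null set, as Fubini's theorem permits. By (S), the Hessian of $M$ is positive definite.

\step{Step 1: rationality.}
By a \emph{box} we mean a product $B$ of open intervals, for the continuous coordinates, and of sets of at least three consecutive integers, for the lattice coordinates, such that $K$ contains $B$ and its translate by $-1$ in each lattice direction. All the kernels $\tau_{i|A}$ are positive almost everywhere on a box. By (S) there is a box with five points on each lattice side.

Let $B_0\subseteq K$ be a bounded product of intervals as in (S), and let $\mathbf p\in K$. For $0\le\epsilon<1/5$, the set $(1-\epsilon)B_0+\epsilon\mathbf p$ lies in $K$ and its lattice sides are longer than $4$, so it contains a box. Suppose that a lattice coordinate is unbounded in some direction. By taking $\mathbf p$ far away, we can centre the corresponding side at any distant integer $x$ in that direction. Hence \emph{every sufficiently distant $x$ lies, together with $x+1$, in a side of some box}.

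Fix two coordinates $X,Y$, with parameters $\te,\eta$. Fix the other parameters at values for which $\partial_\te\partial_\eta M\not\equiv0$. We work on an open rectangle of values $(\te,\eta)$, which we shrink when convenient. Let $\omega$ be related to $\eta$ as $\ze$ is to $\te$. Compare two orders that begin with $(X,Y)$ and $(Y,X)$ and then agree. On every box the later factors cancel, leaving
\begin{equation}\label{pair}
\tau_X(x;\te,\eta)\,\tau_{Y|X}(x,y;\eta)=\tau_Y(y;\te,\eta)\,\tau_{X|Y}(x,y;\te).
\end{equation}

For each $\eta$, the marginal law of $X$ is a real NEF in $\te$, with base density $h_\eta$ and mean $m_\eta=\partial_\te M$. By assumption $m_\eta$ varies with $\eta$. Write $m_X(y,\te)=E(X\mid Y=y)$ and $m_Y(x,\eta)=E(Y\mid X=x)$. Then
\begin{equation}\label{score}
\partial_\eta\log h_\eta(x)=m_Y(x,\eta).
\end{equation}

Next condition $X$ on \emph{all} the other coordinates, at values taken from a box. We call this real NEF the \emph{line family}. Its support is an interval, by (S). Let $I$ be this interval without its endpoints in the continuous case, and without its least point in the lattice case. Compare an order in which $X$ is first with one in which it is last. In the former, the other factors of $J$ are free of $\te$. In the latter, they are free of $x$ and positive. So the line family is linked on $I$ with every marginal family $h_\eta$.

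For some $\eta$, the mean of the line family differs from $m_\eta$. By Proposition \ref{p:link}, it is rational in $\ze$, and all the $m_\eta$ are rational of the same degree $r_X$. By \eqref{pair}, on the side of any box the marginal families are linked with each other and with the law of $X$ given $Y=y$. The same holds with $X$ and $Y$ exchanged. Thus, for $(x,y)$ taken from any box,
\begin{equation}\label{deg}
\begin{array}{l}
\partial_\te M(\cdot,\eta)\text{ and }m_X(y,\cdot)\text{ are rational in $\ze$ of degree }r_X,\\[2pt]
\partial_\eta M(\te,\cdot)\text{ and }m_Y(x,\cdot)\text{ are rational in $\omega$ of degree }r_Y .
\end{array}
\end{equation}

Write $r=r_X$ and $m_\eta=P_\eta/Q_\eta$, and let $p_j,q_j$ denote the coefficients of $\ze^j$ in $P,Q$. The coefficients may be taken analytic in $\eta$, because the linear equations $P=m_\eta Q$ at $2r+1$ points have a one-dimensional space of solutions. A subscript $0$ on $P,Q,T$ and related functions refers to a fixed value $\eta_0$.

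In Steps 2 and 3 we prove that one of two alternatives holds.
\begin{itemize}
\item $r=1$, and $M(\cdot,\eta)$ is of type (N), (P$^\pm$) or (L) of Example 1, with $a$ and $\nu$ \emph{independent of $\eta$}.
\item Type (E): $X$ is lattice and unbounded in exactly one direction, and
\[
M=G(\te)-\log(\alpha(\eta)+\beta(\eta)\ze),
\]
where $g=G'$ is a nonconstant rational function of $\ze$, finite at $0$ and $\infty$. For all distant $x$,
\[
h_\eta(x+1)/h_\eta(x)=-\beta/\alpha,\qquad \tau_X=(x-g)\,\alpha/(\alpha+\beta\ze).
\]
\end{itemize}
Type (E) will be excluded in Step 4.

\step{Step 2: a continuous coordinate.}
Consider first any continuous real NEF with rational mean of degree $r$. Put $\ell(x)=p_r-xq_r$, and let $x_0=m(\infty)\in\R\cup\{\infty\}$ be its root. Write $QU=\sum_{j<r}u_j(x)\te^j$ and $u_{-1}=0$. Then \eqref{stein} reads
\[
u_{r-1}=\ell h,\qquad u_j'+u_{j-1}=(p_j-xq_j)h\quad(0\le j<r).
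\]
This is a homogeneous linear system for $(u_j)$, with coefficients analytic away from $x_0$. So $h$ has a version that is analytic on each side of $x_0$, and the support is either $\R$ or a half-line ending at $x_0$. Moreover $T=\ell A$, where $A(x,\te)$ is monic of degree $r-1$ in $\te$ and meromorphic in $x$ on each side of $x_0$ within the support. With $\psi=(\log|\ell h|)'$, equation \eqref{stein} becomes
\begin{equation}\label{ode}
P-xQ=\ell\,\{\partial_xA+(\te+\psi)A\}.
\end{equation}
By Proposition \ref{p:link}(b), the line family and all the marginal families have the same $A$ on $I$.

\emph{The root $x_0(\eta)$ of the marginal families is constant.} Suppose not. The marginal support does not depend on $\eta$, so it must be $\R$. After shrinking the interval of $\eta$, we may assume that $x_0(\eta)$ is finite and strictly monotone, and that a subinterval of $I$ lies on one side of all its values, say on the right. Choose $x=x_0(\eta_*)>x_0(\eta_0)$ outside a null set. For rational $\eta$ with $x_0(\eta)<x$, analytic continuation in $x$ gives
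\[
\tau_X(x;\te,\eta)=\ell_\eta(x)A_{\eta_0}(x,\te)/Q_\eta(\te).
\]
The right side tends to $0$ as $\eta\to\eta_*$. The left side is continuous and positive in $\eta$, a contradiction.

\emph{The degree is at most two.} Normalize $P_\eta,Q_\eta$ so that $\ell_\eta=\ell$. Subtracting two instances of \eqref{ode} with $m_\eta\ne m_{\eta_0}$ gives
\[
(P_\eta-P_0)-x(Q_\eta-Q_0)=\ell\,(\psi_\eta-\psi_0)\,A\qquad\text{on }I.
\]
The left side is the zero polynomial for at most one $x$. So the polynomials $A(x,\cdot)$ span at most two dimensions. Proposition \ref{p:rank}(a), applied to the line family, gives $r\le2$. If $r=2$, it also shows that $A=\te+\rho(x)$ with $\rho$ a nonconstant M\"obius function.

\emph{The form of the marginals when $r=2$.} For the line family or a marginal family, put $\ell^{(j)}=p_j-xq_j$. Then \eqref{ode} gives the identities of rational functions
\begin{equation}\label{ric}
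\ell(\rho+\psi)=\ell^{(1)},\qquad \ell(\rho'+\rho\psi)=\ell^{(0)},\qquad
\ell(\rho'-\rho^2)+\ell^{(1)}\rho=\ell^{(0)} .
\end{equation}
Apply them first to the line family. If $\rho$ is affine, the third identity makes $\ell$ constant, and the first two then make $\psi$ constant. So $h$ is an exponential on all of $\R$, which is impossible. Hence $\rho=\rho_\infty-\kappa/(x-c)$ with $\kappa\neq0$.

Suppose $\kappa\ne1$. The double pole in the third identity forces $\ell(c)=0$. The first two identities then give $\psi=\psi_\infty+1/(x-c)$. So $h$ is a multiple of $e^{\psi_\infty x}$ on each side of $c$. It must vanish on one side, and then $r=1$. Therefore $\kappa=1$.

Translate $x$ and $\te$ so that $\rho=-1/x$. For a marginal family, the third identity in \eqref{ric} now gives $p_1=q_0=0$ and $p_0=q_1=:b(\eta)$. Thus
\[
m_\eta=\frac{p_2\te^2+b}{\te\,(q_2\te+b)},\qquad b\ne0 .
\]
If $q_2=0$, the Laplace transform is a multiple of $\te\exp\{p_2\te^2/(2b)\}$. This is entire and has a real zero, contrary to (F1). So we may take $q_2=1$ and $p_2=x_0$, and the Laplace transform is a multiple of
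\[
e^{x_0\te}\,|\te|\,|\te+b|^{-1-p},\qquad p=bx_0 .
\]
The Riemann--Lebesgue lemma gives $p>0$. This is the transform of a multiple of $x|x-x_0|^{p-1}e^{bx}$ on a half-line ending at $x_0$.

\emph{The shape is constant.} If $r=1$ and $x_0=\infty$, we have type (N). If $r=1$ and $x_0$ is finite, the marginals are gamma. In the latter case, and also when $r=2$, the density of $X$ has the form
\[
\frac{x^{r-1}|x-x_0|^{p(\eta)-1}e^{(\te+b(\eta))x}}{\Gamma(p(\eta))\,\mathcal E(\te,p(\eta),b(\eta))}
\]
on a fixed half-line, with $\mathcal E$ an elementary function. Its logarithmic derivative in $\eta$ is $m_Y(x,\eta)-\partial_\eta M$. By \eqref{deg}, this is rational in $\omega$ for almost all $x$ in an interval.

The functions $1$, $x$ and $\log|x-x_0|$ are linearly independent. So $p'$, $b'$ and $\partial_\eta\log|\Gamma(p)\mathcal E|$ are rational in $\omega$. It follows that $p(\eta)$, $b(\eta)$ and $\Gamma(p(\eta))$ are elementary functions of $\eta$. By (F3), $p$ is constant. If $r=2$, then $b=p/x_0$ is constant too, and $m_\eta$ would not vary with $\eta$. Hence $r=1$, and we have type (L) with $a=x_0$ and $\nu=-p$.

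\step{Step 3: a lattice coordinate.}
Put
\[
\sigma_\eta(x)=h_\eta(x+1)/h_\eta(x),\qquad \ell^-_\eta(x)=xq_0-p_0,\qquad \ell^+_\eta(x)=p_r-xq_r .
\]
Neither of the last two functions vanishes identically. Their roots, possibly infinite, are the values of $m_\eta$ at $\ze=0$ and $\ze=\infty$. If the support of $X$ has a least point, it is the root of $\ell_\eta^-$ for all $\eta$. If it has a greatest point, it is the root of $\ell_\eta^+$. By \eqref{stein},
\begin{equation}\label{rec}
xQ_\eta-P_\eta=T_\eta(x)-\ze\,\sigma_\eta(x)\,T_\eta(x+1).
\end{equation}
So $T_\eta(x)$ has constant term $\ell_\eta^-(x)$, and the coefficient of $\ze^{r-1}$ in $\sigma_\eta(x)T_\eta(x+1)$ is $\ell^+_\eta(x)$.

If the support is finite, let $\mathcal A$ be a five-point side of a box. Otherwise let $\mathcal A$ consist of all sufficiently distant points of the support. By Step 1 and Proposition \ref{p:link}(b), $T_\eta(x)$ is proportional to $T_0(x)$ on $\mathcal A$. Comparing the two coefficients just found, we get
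\begin{equation}\label{ratio}
T_\eta(x)=\frac{\ell^-_\eta(x)}{\ell^-_0(x)}\,T_0(x),\qquad
\sigma_\eta(x)T_\eta(x+1)=\frac{\ell^+_\eta(x)}{\ell^+_0(x)}\,\sigma_0(x)T_0(x+1),
\end{equation}
the first for $x\in\mathcal A$ and the second for $x,x+1\in\mathcal A$.

\emph{The support is bounded on at least one side.} Take $m_\eta\ne m_{\eta_0}$. The two ratios in \eqref{ratio} are different rational functions of $x$. Otherwise $xQ_\eta-P_\eta$ would be proportional to $xQ_0-P_0$ for three values of $x$, and the argument in the proof of Proposition \ref{p:link}(a) would give $m_\eta=m_{\eta_0}$.

We can therefore solve the equations \eqref{rec} for $\eta$ and $\eta_0$, obtaining $T_0(x)$ and $\sigma_0(x)T_0(x+1)$ as rational functions of $x$. So $\sigma_0$ agrees with a single rational function at all distant points. If the support were unbounded on both sides, $\sigma_0$ would have the same limit $L\in[0,\infty]$ at both ends. Convergence of $\sum h_{\eta_0}(x)\ze^x$ would then require both $L\ze\le1$ and $L\ze\ge1$. This cannot hold on an interval of values of $\ze$.

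\emph{Both roots are independent of $\eta$.} At least one is, being an endpoint of the support. Suppose that the other varies. Then $\mathcal A$ is a half-line of integers. By \eqref{score} and \eqref{ratio},
\[
m_Y(x+1,\eta)-m_Y(x,\eta)=\partial_\eta\log\left|\frac{\ell^+_\eta(x)}{\ell^-_\eta(x+1)}\right|
=c(\eta)\pm\frac{t'(\eta)}{x+t(\eta)}
\]
on a half-line, with $t$ nonconstant. By \eqref{deg}, the second difference $t'/\{(x+t)(x+1+t)\}$ is rational in $\omega$. The ratio of two consecutive second differences then shows that $t$ is rational in $\omega$. Now
\[
m_Y(x+2k,\eta)-2m_Y(x+k,\eta)+m_Y(x,\eta)=\pm\sum_{j=0}^{k-1}\left(\frac{t'}{x+k+j+t}-\frac{t'}{x+j+t}\right).
\]
The left side has degree at most $3r_Y$. The function $t$ takes all but at most two values on $\mathbb C\setminus\{0\}$, so the right side has at least $2k-2$ distinct poles. Since $k$ is arbitrary, this is a contradiction.

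\emph{The form of the marginals.} We may now normalize so that $\ell^-_\eta=\ell^-_0$ and $\ell^+_\eta=\lambda(\eta)\ell^+_0$. Then $T_\eta=T$ is free of $\eta$ on $\mathcal A$. For $x,x+1\in\mathcal A$ we have $\sigma_\eta=\lambda\sigma_0$ and
\[
xQ_\eta-P_\eta=T(x)-\lambda(\eta)\,\ze\,\sigma_0(x)\,T(x+1).
\]
The function $\lambda$ is nonconstant, because $m_\eta$ varies. So both $T(x)$ and $\sigma_0(x)T(x+1)$ are affine in $x$ on these points, of which there are at least four. Write $T(x)=xQ^*-P^*$.

If $P^*$ and $Q^*$ are linearly dependent, the $T(x)$ are multiples of one polynomial. Then $P_\eta$ and $Q_\eta$ are products of this polynomial with affine functions of $\ze$, so $r=1$. Since the values of $m_\eta$ at $\ze=0$ and $\ze=\infty$ are free of $\eta$, we have type (P$^\pm$) or (L) with $a$ and $\nu$ constant.

If $P^*$ and $Q^*$ are independent, then $\sigma_0(x)$ and $(x+1)\sigma_0(x)$ are both affine on $\{x:x,x+2\in\mathcal A\}$. This set has at least three points, so $\sigma_0$ is constant on it. With $g=P^*/Q^*$ we obtain
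\[
m_\eta=g+\frac{\sigma_\eta\ze}{1-\sigma_\eta\ze},\qquad \tau_X=\frac{x-g}{1-\sigma_\eta\ze}.
\]
For some $\eta$ this mean has a pole at $\ze=1/\sigma_\eta>0$, so the support is infinite. Its tail is geometric, hence $(1-\sigma_\eta\ze)\sum h_\eta(x)\ze^x$ is a Laurent polynomial. Its logarithmic derivative in $\te$ is $g$, which is therefore finite at $0$ and $\infty$. This is type (E).

\step{Step 4: the law of a dependent pair.}
We show that $M(\te,\eta)$ is quadratic, or has the form \eqref{formL}, or has the form \eqref{formP}, possibly after exchanging $X$ and $Y$.

In types (N) and (P$^\pm$), the kernel $M(\te,\eta)$ has finite rank. In types (L) and (E) it has infinite rank, since $\alpha/\beta$ is nonconstant. So $X$ is of type (L) or (E) if and only if $Y$ is. This leaves four cases.

\emph{Both of type (N).} Then $M$ is a polynomial, and it is quadratic by (F2).

\emph{$X$ of type (N) and $Y$ of type (P$^\pm$).} Then $M=a\eta+\alpha(\te)+\beta(\te)e^{\pm\eta}$, where $\alpha,\beta$ are polynomials and $\beta$ is nonconstant. So $m_X(y,\te)=\alpha'+|y-a|\,\beta'/\beta$. For $y\neq a$ this has a pole with positive residue. An increasing function of degree one has no such pole, so \eqref{deg} excludes this case.

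\emph{Both of type (P$^\pm$).} With $u=\ze^{\pm1}$ and $v=\omega^{\pm1}$,
\[
M=a_1\te+a_2\eta+c_0+c_1u+c_2v+c_3uv,\qquad c_3\ne0 .
\]
Given $X=x$, the Laplace transform of $Y$ is proportional to $e^{a_2\eta}(c_1+c_3v)^{|x-a_1|}e^{c_2v}$. Its mean has degree one, so $c_1c_2=0$. The two constants do not both vanish, because the Hessian is nonsingular. Say $c_2=0\ne c_1$.

By Example 1, $\tau_Y\tau_{X|Y}$ is a monomial in $u,v$, while $\tau_{Y|X}$ has denominator $c_1+c_3v$. So \eqref{pair} forces $u=1/\ze$, for which $\tau_X=u(c_1+c_3v)$. If also $v=1/\omega$, the two sides of \eqref{pair} are proportional to $uv$ and $u^2v$. Hence $v=\omega$, which is \eqref{formP}.

\emph{Both of type (L) or (E).} In type (L) write $G=a\te$ and $g=a$, and in type (E) write $\nu=-1$. Let $F=\exp\{M-G_X(\te)-G_Y(\eta)\}$. Then $F^{1/\nu_X}$ is affine in $\ze$, and $F^{1/\nu_Y}$ is affine in $\omega$. So the functions $|\ze+t|^{\nu_X/\nu_Y}$, for $t$ in an interval, span at most two dimensions. Differentiating twice in $t$ shows that $\nu_X=\nu_Y=:\nu$. Thus
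\[
F^{1/\nu}=R=c_0+c_1\ze+c_2\omega+c_3\ze\omega,\qquad \Delta:=c_0c_3-c_1c_2\ne0 .
\]
Write $R=\alpha_Y+\beta_Y\omega$, and set
\[
(\chi_Y,b)=\begin{cases}(\alpha_Y,\ \log|\beta_Y/\alpha_Y|)&\text{if $Y$ is lattice},\\
(-\beta_Y,\ \alpha_Y/\beta_Y)&\text{if $Y$ is continuous}.\end{cases}
\]
These are functions of $\te$. Define the function $\chi_X$ of $\eta$ in the same way.

Choose a box that is distant in each coordinate of type (E). This is possible even if both are of that type. Indeed, each is then bounded on one side, so in Step 1 we can take for $\mathbf p$ the midpoint of a support point distant in $X$ and one distant in $Y$. On this box,
\[
\tau_X=(x-g_X)\chi_X/R,\qquad \tau_Y=(y-g_Y)\chi_Y/R .
\]
Separating $\te$ from $\eta$ in \eqref{pair} gives
\begin{equation}\label{row}
\tau_{X|Y}=d(x,y)\,(x-g_X)/\chi_Y .
\end{equation}
On the box, the marginal density of $Y$ couples $y$ and $\te$ only through the factor $e^{yb(\te)}$. By the analogue of \eqref{score} and a direct calculation,
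\begin{equation}\label{slope}
m_X(y,\te)-m_X(y',\te)=(y-y')\,b'(\te),\qquad \chi_Y\,b'=\frac{\Delta\,\dot\ze}{c_2+c_3\ze}.
\end{equation}

Suppose that $X$ is of type (E). Insert \eqref{row} into the lattice equation \eqref{stein}, multiply by $\chi_Y$, and subtract the results for two values of $y$. By \eqref{slope}, for at least two values of $x$ there are numbers $d_0(x),d_1(x)$ with
\[
\frac{\Delta\ze}{c_2+c_3\ze}=d_0(x)\,(x-g_X)+d_1(x)\,\ze\,(x+1-g_X).
\]
Recall that $x$ is distant and that $g_X$ is finite at $0$ and $\infty$. If $c_2\ne0$, setting $\ze=0$ gives $d_0=0$. If $c_2=0$, letting $\ze\to\infty$ gives $d_1=0$. In either case $x-g_X$ and $x'-g_X$ are proportional for some $x\ne x'$. So $g_X$ is constant, a contradiction. By symmetry, neither coordinate is of type (E).

Now $r_X=1$, and by \eqref{row} the denominator of $m_X(y,\cdot)$ is $\chi_Y$. By \eqref{slope}, $\dot\ze/(c_2+c_3\ze)$ is affine in $\ze$. This means $c_3=0$ if $X$ is continuous, and $c_2c_3=0$ if $X$ is lattice. The same holds for $Y$, with $c_1$ in place of $c_2$. So $c_3\ne0$ would require both coordinates to be lattice and $c_1=c_2=0$, and the Hessian would be singular. Hence $c_3=0$, which is \eqref{formL}.

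\step{Step 5: the whole family.}
Subscripts on $M$ now denote derivatives in the $\te_i$. Join $i$ and $j$ if $M_{ij}\not\equiv0$. The connected components of this graph are independent blocks. We may therefore assume that it is connected and that $d\geq2$. The passage to multiaffine functions below is the one familiar from the diagonal families of Bar-Lev et al.\ (1994).

In each of the three forms of Step 4, $M_{ii}$ is a function of $M_i$, namely one of
\begin{equation}\label{var}
\text{constant},\qquad \pm(M_i-a_i),\qquad (M_i-a_i)-\frac{(M_i-a_i)^2}{\nu},\qquad -\frac{(M_i-a_i)^2}{\nu}.
\end{equation}
The last two belong to lattice and continuous coordinates in \eqref{formL}. By analyticity, the identity $M_{ii}M_{iij}=M_{iii}M_{ij}$ holds on every $(\te_i,\te_j)$-section of $\Theta$ on which $M_{ij}\not\equiv0$. It holds trivially on the other sections. So, on a small cube, $M_{ii}$ is an analytic function of $M_i$ alone. This function is one of \eqref{var}, with constants that do not depend on any parameter. By Step 4 and connectedness, the coordinates are all of type (N), all of type (P$^\pm$), or all of type (L) with a common $\nu$.

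\emph{Type (N).} The function $M$ is a polynomial, and (F2) gives (ii).

\emph{Type (P$^\pm$).} By \eqref{var}, $M-\ga\cdot\gte$ is affine in each variable $u_i=\ze_i^{\pm1}$. By Step 4, neighbours have opposite signs, so no monomial contains two variables of the same sign. Also by Step 4, a monomial containing a variable of sign $+$ contains all its neighbours. Each such variable therefore has exactly one neighbour. So the graph is a star centred at a variable of sign $-$, and $M$ has the form \eqref{formP}. Its Hessian form is
\[
\ze_1^{-1}\big\{c_0t_1^2+\textstyle\sum_{j\ge2}c_j\ze_j(t_j-t_1)^2\big\},
\]
so all the coefficients are positive. This is (vi) with a Poisson total.

\emph{Type (L).} By \eqref{var}, $R=\exp\{(M-\ga\cdot\gte)/\nu\}$ is affine in each $\ze_i$. It is an irreducible polynomial, because a factorization would separate the variables and disconnect the graph. Let $R_i$ denote the derivative in $\ze_i$. If $i$ and $j$ were not neighbours, then $RR_{ij}=R_iR_j$, and $R$ would divide one of the nonzero polynomials $R_i,R_j$. This is impossible by degree. So all pairs are neighbours, Step 4 gives $R_{ij}=0$, and $M$ has the form \eqref{formL}.

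It remains to determine the signs. Two continuous coordinates would make the Hessian singular. Suppose that $S_1$ is the only one. Then $M_{11}>0$ gives $\nu<0$. On vectors $\mathbf t$ orthogonal to $\nabla_{\gte}R$, the Hessian form is $\nu\sum_{j\ge2}c_j\ze_jt_j^2/R$. So $c_j<0$ for $j\ge2$, which is (v).

Finally, suppose that all coordinates are lattice. Put $\pi_0=c_0/R$ and $\pi_i=c_i\ze_i/R$, so that $\sum_{i=0}^d\pi_i=1$. The Hessian form is equivalent to $\nu\sum_{i=0}^d\pi_it_i^2$ on the hyperplane $\sum_{i=0}^d\pi_it_i=0$. With respect to $\sum\pi_it_i^2$, this hyperplane is orthogonal to the vector $(1,\dots,1)$, on which that form equals $1$. By the law of inertia there are two possibilities.
\begin{itemize}
\item $\nu>0$ and all $c_i>0$. By (F1), $R^\nu$ extends to an entire function of $\te_1$. So $\nu$ is an integer, and we have (iii).
\item $\nu<0$, exactly one $c_i$ is positive, and the others are negative. If $c_0>0$, we have (iv). If $c_1>0$, say, then $R$ is a positive multiple of
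\[
\ze_1\big\{1-\big(w_0+\textstyle\sum_{j\ge2}w_j\ze_j\big)/\ze_1\big\}
\]
with all $w_j>0$. This is (vi) with a negative binomial total.
\end{itemize}
This completes the proof. \st

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Antoulas, A.C. and Anderson, B.D.O. (1986). On the scalar rational interpolation problem. \emph{IMA J. Math. Control Inform.} 3, 61--88.
\item Bar-Lev, S.K., Bshouty, D., Enis, P., Letac, G., Lu, I. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. \emph{J. Theoret. Probab.} 7, 883--929.
\item Bowater, R.J. (2019). Organic fiducial inference. arXiv:1901.08589.
\item Cacoullos, T. and Papathanasiou, V. (1989). Characterizations of distributions by variance bounds. \emph{Statist. Probab. Lett.} 7, 351--356.
\item Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\R^d$. \emph{Ann. Statist.} 24, 1828--1854.
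\item Dawid, A.P. (2020). Fiducial inference then and now. arXiv:2012.10689.
\item Dempster, A.P. (1963). Further examples of inconsistencies in the fiducial argument. \emph{Ann. Math. Statist.} 34, 884--891.
\item Fisher, R.A. (1930). Inverse probability. \emph{Proc. Cambridge Philos. Soc.} 26, 528--535.
\item Fisher, R.A. (1973). \emph{Statistical Methods and Scientific Inference}, 3rd ed. Hafner, New York.
\item Fraser, D.A.S. (1961). The fiducial method and invariance. \emph{Biometrika} 48, 261--280.
\item H\"older, O. (1887). Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Math. Ann.} 28, 1--13.
\item Lindley, D.V. (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. B} 20, 102--107.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin, London.
\item Mauldon, J.G. (1955). Pivotal quantities for Wishart's and related distributions, and a paradox in fiducial theory. \emph{J. Roy. Statist. Soc. B} 17, 79--85.
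\item Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS, Hayward.
\item Taraldsen, G. and Lindqvist, B.H. (2020). Fiducial and posterior sampling. arXiv:2006.09975.
\item Tukey, J.W. (1957). Some examples with fiducial relevance. \emph{Ann. Math. Statist.} 28, 687--695.
\item Veronese, P. and Melilli, E. (2015). Fiducial and confidence distributions for real exponential families. \emph{Scand. J. Statist.} 42, 471--484.
\item Veronese, P. and Melilli, E. (2016a). Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882.
\item Veronese, P. and Melilli, E. (2016b). Some asymptotic results for fiducial and confidence distributions. arXiv:1612.04288.
\end{list}

\end{document}
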